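\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\IPM}{\mathrm{IPM}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Multiscale Instance Noise in Minimax Learning\\ of Arbitrary Smooth Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
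\maketitle

\begin{abstract}
Instance noise regularizes a generative adversarial network by perturbing real and generated samples before the discriminator sees them. We use it to determine the minimax rate for learning the law of $g(Z)$, where $Z$ is a $d$-dimensional latent variable and $g$ is an arbitrary $\beta$-H\"older map into $\RR^D$, under the H\"older integral probability metric of any order $\gamma>0$. The generator may fold, intersect itself or lose rank. For such generators the rate was known only for $\gamma\ge1$, up to logarithms, and with a separate estimator for each $\gamma$. We construct one estimator that attains the rate $n^{-\beta\gamma/d}+n^{-(\beta-1+\gamma)/(2\beta-2+d)}$ for $\gamma<d/2$, the rate $n^{-1/2}\log n$ for $\gamma=d/2$, and the rate $n^{-1/2}$ for $\gamma>d/2$. Our lower bounds match up to constants, except at the single order $\gamma=d/(2\beta+d)$, where the upper bound has an extra factor $\log n$. These rates follow from a finer result: the same estimator is minimax optimal in total variation after Gaussian smoothing, at all noise levels at once. The results cover uniform, Gaussian and unknown smooth latent distributions, and the constants are polynomial in $D$. A variant of the estimator adapts to unknown $d$ and $\beta$.
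\end{abstract}

\section{Introduction}\label{sec:intro}

Instance noise is a technique for training generative models on data that lie on a low-dimensional set. The data distribution and the model are then typically mutually singular, so a flexible discriminator separates them perfectly, however close they are. Adding Gaussian noise to both samples makes them overlap \citep{sonderby2017,arjovsky2017}. Later methods train against a whole range of noise levels at once \citep{wang2023}.

The noise level can be viewed as the resolution at which two distributions are compared. The order of a H\"older integral probability metric (IPM) plays a similar role. An IPM of high order $\gamma$ compares coarse features, the order $\gamma=1$ corresponds to the Wasserstein distance, and an order $\gamma<1$ gives the optimal transport cost with the concave ground cost $|x-y|^\gamma$. Small orders approach total variation, and they heavily penalize a model whose samples fall slightly off the support of the data.

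For smooth densities on closed embedded manifolds, \citet{tang2023} found the minimax rate for every $\gamma>0$, up to logarithms. A smooth generator, however, need not produce such a distribution. Its image can have boundaries, cusps and self-intersections, and its law can have atoms. \citet{stephanovitch2024} obtained the rate for these general generators when $\gamma$ lies between $1$ and the smoothness of the generator. They use a different estimator for each $\gamma$, and they impose injectivity, positive reach and a nondegenerate Jacobian to obtain one estimator for the whole range. This leaves two questions about general smooth generators. What is the minimax rate for $\gamma<1$? Can one estimator be optimal for all orders?

In this paper, we answer both questions with an adversarial estimator that uses instance noise at geometrically decreasing levels. At high noise levels the discriminator is unrestricted, since the low intrinsic dimension of the data already prevents overfitting. At low noise levels it is restricted to a finite class, whose size depends on the level. For a $\beta$-H\"older generator and a uniform or Gaussian latent variable of dimension $d$, our findings are as follows.

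\begin{itemize}
\item For the total variation distance after smoothing at level $\sigma\in(0,1]$, the minimax rate is
\[
\min\Big\{1,\ (n\sigma^d)^{-1/2},\ (n\sigma^{d/\beta})^{-\beta/(2\beta+d)}\Big\},
\]
and one estimator attains it for all $\sigma$ simultaneously.
\item For the H\"older IPM of order $\gamma<d/2$, the same estimator attains the minimax rate
\[
n^{-\beta\gamma/d}+n^{-(\beta-1+\gamma)/(2\beta-2+d)}.
\]
It is also optimal for all $\gamma\ge d/2$. Our upper and lower bounds have the same order for every $\gamma$ other than $d/(2\beta+d)$, where they differ by a factor $\log n$.
\end{itemize}
We also treat mixtures of generators with unknown smooth latent densities. The results have three consequences.

First, for $\gamma<1$ they improve the known bounds by a power of $n$. For $d\ge2$, the Wasserstein rate and Jensen's inequality give $n^{-\beta\gamma/(2\beta-2+d)}$ up to logarithms. When $d=4$, $\beta=3$ and $\gamma=1/2$, this is $n^{-3/16}$, while the minimax rate is $n^{-5/16}$. As $\beta\to\infty$, the former exponent tends to $\gamma/2$ and the latter to $1/2$.

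Second, the rate of \citet{tang2023} holds without any geometric assumption. Boundaries, self-intersections, loss of rank and vanishing densities do not slow it down. The term $n^{-\beta\gamma/d}$ also acquires a new cause. On a manifold it comes from estimating the support. For general generators it is present even when $D=d$ and the support is known, because a contracting generator can create features at very fine scales.

Third, our upper bounds have no superfluous logarithm outside the one exceptional order, and they depend on the ambient dimension only through the factor $D^{(1+\gamma)/2}$. The guarantees are statistical: we do not claim that the estimator can be computed efficiently.

Section \ref{sec:related} discusses earlier work. Section \ref{sec:method} describes the model and the estimator. Section \ref{sec:main} states the main results, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

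\section{Related Works}\label{sec:related}

Minimax estimation of smooth densities under IPMs was studied by \citet{liang2021}, \citet{singh2018} and \citet{uppal2019}, and under Wasserstein distances by \citet{nilesweed2022}. For densities on an unknown closed manifold, \citet{divol2022} obtained the Wasserstein rate and \citet{tang2023} the rate for all H\"older orders. \citet{stephanovitch2024b} gave estimators that are optimal for all orders simultaneously in this setting, by means of interpolation inequalities between IPMs. These arguments use the regular geometry of the support.

The model of a general smooth generator was analyzed by \citet{schreuder2021}. They obtained the rate of the empirical measure and suggested that fitting to a smoothed empirical measure might do better. \citet{chae2023} perturbed the data at a single noise level and applied sieve maximum likelihood, which gives the Wasserstein rate $n^{-\beta/(2\beta+2d)}$ up to logarithms. \citet{chae2022} improved this to $n^{-\beta/(2\beta+d)}$ with discriminators built from pairs of candidate generators, and proved the lower bound $n^{-\beta/(2\beta+d-2)}$. The closest result to ours is Theorem 4.1 of \citet{stephanovitch2024}. In our notation, for a uniform latent variable on the torus, $\beta\ge2$ and $1\le\gamma\le\beta$, it gives the rate $n^{-(\beta-1+\gamma)/(2\beta-2+d)}\vee n^{-1/2}$ up to a power of $\log n$. More recently, \citet{martinez2026} studied generative learning on stratified spaces, and \citet{chakraborty2026} bounded the Wasserstein error of flow matching in terms of an intrinsic dimension of the data.

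Splitting an error over dyadic noise levels, with a model size that depends on the level, is familiar from the theory of diffusion models. \citet{oko2023} used this device for smooth densities, and \citet{tang2024} and \citet{fu2026} obtained Wasserstein rates on smooth manifolds. Here the object that varies with the level is the discriminator, and a single generator must fit all levels.

Our proofs use several known tools. The finite discriminator classes are those of \citet{yatracos1985}; see also \citet{devroye2001}. Smoothed empirical measures were controlled through the $\chi^2$-divergence by \citet{goldfeld2020}. We localize that computation by covering the support at the scale of the bandwidth, as \citet{hamm2021} did in kernel regression. The alternating sum of Gaussian kernels is from \citet{eberts2013}. Our adaptive estimator compares two halves of the sample, in the manner of the maximum discrepancy penalty of \citet{bartlett2002}.

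\section{Adversarial Learning with Multiscale Instance Noise}\label{sec:method}

This section defines the model, the losses and the estimator.

\subsection{Problem Setting}

We observe $n\ge2$ independent samples $X_1,\ldots,X_n$ from a distribution $P$ on $\RR^D$, with empirical measure $P_n$. The distribution has the form
\begin{equation}\label{eq:model}
P=\sum_{i=1}^K (g_i)_\#(w_i\dd z).
\end{equation}
Here the generators $g_i$ map a $d$-dimensional latent space into $\RR^D$, the symbol $\#$ denotes the pushforward, and the functions $w_i\ge0$ satisfy $\sum_i\int w_i=1$. When $K=1$, this says that $P$ is the law of $g_1(Z)$, where $Z$ has density $w_1$.

We write $|\cdot|$ for the Euclidean norm and $\mu f=\int f\dd\mu$. For $a>0$ and $k=\lceil a\rceil-1$, the H\"older norm of a scalar or vector-valued function on a unit cube is
\[
\|u\|_{C^a}=\max_{|\nu|\le k}\sup_z|\partial^\nu u(z)|+\max_{|\nu|=k}\sup_{z\ne z'}\frac{|\partial^\nu u(z)-\partial^\nu u(z')|}{|z-z'|^{a-k}},
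\]
where $|\nu|$ is the order of the multi-index $\nu$.

For $\gamma>0$, let $m=\lfloor\gamma\rfloor+1$ and $\Delta_h^mf(x)=\sum_{i=0}^m(-1)^{m-i}\binom mi f(x+ih)$. Our loss is
\[
\IPM_\gamma(P,Q)=\sup_{f\in\cF_\gamma}|Pf-Qf|,
\]
where $\cF_\gamma$ consists of the continuous functions on $\RR^D$ with $\|f\|_\infty\le1$ and $\|\Delta_h^mf\|_\infty\le|h|^\gamma$ for all $h\in\RR^D$.

\begin{remark}
The class $\cF_\gamma$ is the H\"older--Zygmund ball. For $\gamma<1$ its defining condition is $|f(x)-f(y)|\le|x-y|^\gamma$. It is equivalent to the classical H\"older ball when $\gamma$ is not an integer, and it contains a multiple of that ball when $\gamma$ is an integer. Our upper bounds therefore apply to the classical IPMs. So do our lower bounds for $\gamma\ne d/2$, whose test functions live at a single scale and belong to both balls.
\end{remark}

\subsection{The Multiscale Estimator}\label{sec:estimator}

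Let $\xi\sim N(0,I_D)$, and let $\varphi_\sigma$ be the density of $\sigma\xi$. A discriminator is a measurable function $u:\RR^D\to[-1,1]$. Its average output on a noisy copy of $x$ is $\EE u(x+\sigma\xi)=(u*\varphi_\sigma)(x)$.

\begin{definition}[Smoothed total variation]
For a finite signed measure $\mu$ and $\sigma>0$, let
\[
\|\mu\|_\sigma=\|\mu*\varphi_\sigma\|_{L_1(\RR^D)}=\sup_{\|u\|_\infty\le1}\mu(u*\varphi_\sigma).
\]
A finite set $\cN$ of finite signed measures is a $b$-net of a class $\cP$ at level $\sigma$ if every member of $\cP$ is within $\|\cdot\|_\sigma$-distance $b$ of $\cN$. The discriminators of the net are
\[
\cD(\cN,\sigma)=\big\{\operatorname{sign}\big((R-R')*\varphi_\sigma\big):R,R'\in\cN\big\}.
\]
\end{definition}

Fix a class $\cP$ of candidate distributions, a constant $A$, and the noise levels $\sigma_j=2^{-j}$ for $0\le j\le J$. Let $\cN_j$ be a $b_j$-net of $\cP$ at level $\sigma_j$. At each level we compare the two numbers
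\[
\epsilon_j'=A(n\sigma_j^d)^{-1/2},\qquad \epsilon_j''=b_j+\sqrt{\log(2|\cN_j|)/n}.
\]
If $\epsilon_j'\le\epsilon_j''$, we let $\cD_j$ be the set of all discriminators. Otherwise we let $\cD_j=\cD(\cN_j,\sigma_j)$. The adversarial loss and the tolerance at level $j$ are
\[
L_j(Q)=\sup_{u\in\cD_j}\big|(P_n-Q)(u*\varphi_{\sigma_j})\big|,\qquad
\epsilon_j=\min(\epsilon_j',\epsilon_j'')+\sqrt{(j+1)/n}.
\]
Our estimator is any $\hat P\in\cP$ such that
\begin{equation}\label{eq:estimator}
T(\hat P)\le\inf_{Q\in\cP}T(Q)+1,\qquad\text{where}\quad T(Q)=\max_{0\le j\le J}\frac{L_j(Q)}{\epsilon_j}.
\end{equation}
The estimator is itself a generative model, and it does not depend on $\gamma$.

\begin{remark}\label{rem:measurable}
Each $u*\varphi_\sigma$ is bounded by $1$ and is $\sigma^{-1}$-Lipschitz. Hence $T$ is continuous in the bounded Lipschitz metric, which is separable. We may thus search over a fixed countable dense subset of $\cP$, which makes $\hat P$ measurable.
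\end{remark}

Throughout, $C$ and $c$ denote positive constants that may differ between occurrences. They may depend on $\gamma$ and on the parameters $d,\alpha,\beta,L,K$ introduced below. They never depend on $n$, $\sigma$, $P$ or $D$.

\section{Main Results}\label{sec:main}

Section \ref{sec:assumptions} states our assumptions. Section \ref{sec:rates} gives the minimax rates, and Section \ref{sec:adapt} treats unknown dimension and smoothness.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Smooth generative model]\label{assum:model}
We have $1\le d\le D$, $\beta\ge1$ and $L\ge1$. The class $\cP$ consists of all distributions \eqref{eq:model} of one of the following types.
\begin{itemize}
\item[(C1)] (Uniform latent variable) $K=1$, $w_1\equiv1$ on $[0,1]^d$, and $\|g_1\|_{C^\beta}\le L$.
\item[(C2)] (Unknown latent densities) $K$ is fixed, the latent space is $[0,1]^d$, and $\|g_i\|_{C^\beta}\le L$ and $\|w_i\|_{C^\alpha}\le L$ for all $i$, where $\alpha>0$.
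\item[(C3)] (Gaussian latent variable) $K=1$ and $w_1$ is the standard normal density on $\RR^d$. For each $z\in\mathbb Z^d$, the restriction of $g_1$ to $z+[0,1]^d$ has $C^\beta$ norm at most $Le^{|z|}$.
\end{itemize}
In cases (C1) and (C3) we set $\alpha=\infty$.
\end{assumption}

\begin{example}
Case (C1) contains the general model of \citet{stephanovitch2024}, since a map on the torus is a periodic map on the cube. Case (C2) contains every $C^\alpha$ density, $\alpha\le\beta-1$, on a compact $C^\beta$ submanifold with or without boundary. To see this, take finitely many charts as the $g_i$, and absorb a partition of unity and the Jacobians into the $w_i$; the atlas and the density determine $K$ and $L$. Case (C2) also contains finite mixtures of such distributions, whose supports may cross or touch in any way.
\end{example}

Assumption \ref{assum:model} only bounds derivatives from above. It requires no injectivity and no lower bound on a Jacobian, a reach or a density.

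\subsection{Minimax Rates}\label{sec:rates}

For $0<\sigma\le1$, define
\begin{equation}\label{eq:vpq}
v_n(\sigma)=(n\sigma^d)^{-1/2},\qquad p_n=n^{-\frac{\alpha}{2\alpha+d}},\qquad q_n(\sigma)=(n\sigma^{d/\beta})^{-\frac{\beta}{2\beta+d}},
\end{equation}
with $p_n=0$ if $\alpha=\infty$, and let
\[
e_n(\sigma)=\min\{1,\ v_n(\sigma),\ p_n+q_n(\sigma)\}.
\]
With $s=\min(\alpha,\beta-1)$, define
\[
r_n(\gamma)=\begin{cases}
n^{-\frac{\beta\gamma}{d}}+n^{-\frac{s+\gamma}{2s+d}}, & 0<\gamma<d/2,\\
n^{-1/2}\log n, & \gamma=d/2,\\
n^{-1/2}, & \gamma>d/2.
\end{cases}
\]
Finally, let $\kappa_n(\gamma)=\log n$ if $\alpha\ge\beta-1$ and $\gamma=d/(2\beta+d)$, and let $\kappa_n(\gamma)=1$ in all other cases.

Theorem \ref{thm:levels} controls the estimator at every noise level, Theorem \ref{thm:ipm} gives its rate under every H\"older loss, and Theorem \ref{thm:lower} provides the lower bounds.

\begin{theorem}[All noise levels]\label{thm:levels}
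Suppose Assumption \ref{assum:model} holds. Let $\hat P$ be as in \eqref{eq:estimator}, with $J=\lceil(\beta/d)\log_2n\rceil$, $b_j=p_n+q_n(\sigma_j)$, nets $\cN_j$ of minimal size, and the constant $A=A(d,L,K)$ of Lemma \ref{lem:complexity}. Then
\[
\sup_{P\in\cP}\ \EE\sup_{0<\sigma\le1}\frac{\|\hat P-P\|_\sigma}{e_n(\sigma)}\le C\sqrt D.
\]
\end{theorem}

\begin{theorem}[All H\"older losses]\label{thm:ipm}
For every $\gamma>0$, the estimator of Theorem \ref{thm:levels} satisfies
\[
\sup_{P\in\cP}\EE\,\IPM_\gamma(\hat P,P)\le CD^{(1+\gamma)/2}\,\kappa_n(\gamma)\,r_n(\gamma).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose Assumption \ref{assum:model} holds with $L\ge L_0$, where $L_0$ depends only on $d$, $\alpha$ and $\beta$. Then for all $\sigma\in(0,1]$ and $\gamma>0$,
\[
\inf_{\check P}\sup_{P\in\cP}\EE\|\check P-P\|_\sigma\ge c\,e_n(\sigma),\qquad
\inf_{\check P}\sup_{P\in\cP}\EE\,\IPM_\gamma(\check P,P)\ge c\,r_n(\gamma),
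\]
where the infima are over all estimators.
\end{theorem}

These theorems determine the minimax exponent for every $\gamma>0$. For fixed $D$, they determine the minimax risk up to a constant for all orders but at most one. On the range $1\le\gamma\le\beta$ treated by \citet{stephanovitch2024}, they remove the logarithmic factor when $\gamma\ne d/2$, and they show that simultaneous optimality needs no manifold condition.

The difficulty for $\gamma<1$ lies in the approximation of the generator. The arguments of \citet{chae2022} and \citet{stephanovitch2024} approximate it at a single accuracy $\eta$. This changes $Pf$ by $O(\eta)$ when $f$ is Lipschitz, but by as much as $\eta^\gamma$ when $\gamma<1$. We instead split $f$ into pieces of size $\sigma_j^\gamma$, each smoothed at level $\sigma_j$. The piece at level $\sigma$ changes by only $\sigma^\gamma\eta/\sigma$, and it is assigned its own accuracy $\eta=\sigma q_n(\sigma)$. The fine and expensive nets are thus paired with the small pieces of $f$.

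\begin{remark}
The term $q_n(\sigma)$ reflects the degeneracy of the generator. Its lower bound is proved with perturbations of a linear contraction $z\mapsto\lambda z$, and all the distributions used at a given $\sigma$ are supported on one known cube in $\RR^d$. In contrast, an $s$-smooth density on the unit cube can be learned in total variation at the classical rate $n^{-s/(2s+d)}$, without any smoothing of the loss.
\end{remark}

\begin{remark}
Under (C1), the upper bounds use only two properties of the generators: they are uniformly Lipschitz, and their sup-norm metric entropy at accuracy $\eta$ is $O(D\eta^{-d/\beta})$. Theorems \ref{thm:levels} and \ref{thm:ipm} hold for every class of generators with these properties.
\end{remark}

\subsection{Unknown Dimension and Smoothness}\label{sec:adapt}

The tolerances in \eqref{eq:estimator} depend on $d$ and $\beta$. The next theorem needs only upper bounds on them. Its estimator, defined in Appendix \ref{app:adapt}, selects a generator with nearly the smallest ratio $d/\beta$ among those that no discriminator rejects.

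\begin{theorem}[Adaptation]\label{thm:adapt}
Fix $\bar d$, $\bar\beta$, $L$ and $t\ge1$, and let $n\ge4$ be even. There is an estimator $\tilde P$, depending only on these quantities and the data, with the following property. If $P$ is of type (C1) for some $d\le\bar d$ and $\beta\in[1,\bar\beta]$, then with probability at least $1-7e^{-t}$, simultaneously for all $\sigma\in(0,1]$ and $\gamma>0$,
\begin{align*}
\|\tilde P-P\|_\sigma&\le C\sqrt D\,\big(e_n(\sigma)+\sqrt{t/n}\big),\\
\IPM_\gamma(\tilde P,P)&\le CD^{(1+\gamma)/2}\big(\kappa_n(\gamma)r_n(\gamma)+\sqrt{t/n}\big).
\end{align*}
The constants may also depend on $\bar d$ and $\bar\beta$, but not on $t$.
\end{theorem}

\section{Conclusions and Discussion}\label{sec:conclusion}

We have determined how fast an arbitrary smooth generator can be learned under H\"older losses of every order. One adversarial estimator with multiscale instance noise attains all the rates, and they agree with the rates for regular manifolds.

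Three questions remain. The first is the factor $\log n$ at $\gamma=d/(2\beta+d)$ when $\alpha\ge\beta-1$, which we have neither removed nor shown to be necessary. At this order, logarithmically many noise levels contribute equally to our upper bound. Each contribution is attained by some generator, but we do not know whether one generator can attain many of them.

The second is computation. Our discriminator classes are exponentially large, and the noise is averaged exactly. It would be useful to know when trained networks and finitely many noise draws give the same guarantees.

The third is adaptation in case (C2). Theorem \ref{thm:adapt} orders the models by the single number $d/\beta$. When $\alpha$ is also unknown, the models are only partially ordered, and a different selection rule is needed.

\appendix

\section{Error Decomposition over Noise Levels}\label{app:decomp}

We use two elementary properties of $\|\cdot\|_\sigma$. Convolution with a probability density contracts $L_1$, so $\|\mu\|_\sigma$ is nonincreasing in $\sigma$ and is at most $|\mu|(\RR^D)$. Also, the derivative of $\varphi_\sigma$ in any unit direction has $L_1$ norm $\sqrt{2/\pi}/\sigma$, so
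\begin{equation}\label{eq:shift}
\|\delta_x-\delta_y\|_\sigma\le|x-y|/\sigma.
\end{equation}
The following lemma bounds an IPM by the errors at the dyadic noise levels.

\begin{lemma}\label{lem:decomp}
For every $\gamma>0$ and all probability measures $P,Q$ on $\RR^D$,
\[
\IPM_\gamma(P,Q)\le C_\gamma D^{\gamma/2}\sum_{j=0}^\infty\sigma_j^\gamma\|P-Q\|_{\sigma_j},
\]
where $C_\gamma$ depends only on $\gamma$.
\end{lemma}

The next two lemmas treat the two kinds of discriminator class at a fixed level. We say that $P$ has \emph{intrinsic dimension $d$ with constant $A$} if the following holds for each $\sigma\in(0,1]$. The distribution $P$ is a countable mixture $\sum_\lambda\pi_\lambda P_\lambda$ of probability measures, each supported on a set of diameter at most $\sigma$, and
\begin{equation}\label{eq:dimension}
\sum_\lambda\sqrt{\pi_\lambda}\le A\sigma^{-d/2}.
\end{equation}

\begin{lemma}\label{lem:full}
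If $P$ has intrinsic dimension $d$ with constant $A$, then $\EE\|P_n-P\|_\sigma\le\sqrt e\,A(n\sigma^d)^{-1/2}$ for all $\sigma\in(0,1]$.
\end{lemma}

\begin{lemma}\label{lem:net}
If $\cN$ is a $b$-net of $\cP$ at level $\sigma$, then for all $P,Q\in\cP$,
\[
\|P-Q\|_\sigma\le4b+\max_{u\in\cD(\cN,\sigma)}|(P-Q)(u*\varphi_\sigma)|.
\]
\end{lemma}

These three lemmas are proved in Appendix \ref{app:lemmasA}.

\section{A General Bound}\label{app:general}

The following theorem applies to any class of low intrinsic dimension and any choice of nets.

\begin{theorem}\label{thm:general}
Suppose every member of $\cP$ has intrinsic dimension $d$ with constant $A$. Then the estimator \eqref{eq:estimator} satisfies
\[
\sup_{P\in\cP}\ \EE\max_{0\le j\le J}\frac{\|\hat P-P\|_{\sigma_j}}{\epsilon_j}\le15.
\]
\end{theorem}

We use the bounded differences inequality \citep{mcdiarmid1989}. If a function $F$ of $n$ independent variables changes by at most $B/n$ when one variable is changed, then
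\begin{equation}\label{eq:mcdiarmid}
\PP(F\ge\EE F+x)\le\exp(-2nx^2/B^2),\qquad x>0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We first show that $\EE L_j(P)\le2\min(\epsilon_j',\epsilon_j'')$. If $\epsilon_j'\le\epsilon_j''$, this follows from Lemma \ref{lem:full}. Otherwise, $L_j(P)$ is the largest absolute value of at most $|\cN_j|^2$ centered averages of variables with values in $[-1,1]$. By Hoeffding's lemma, each average is sub-Gaussian with variance proxy $1/n$. Hence
\[
\EE L_j(P)\le\sqrt{2\log(2|\cN_j|^2)/n}\le2\epsilon_j''.
\]

Changing one observation changes $L_j(P)$ by at most $2/n$. Apply \eqref{eq:mcdiarmid} with $x=y\sqrt{(j+1)/n}$ and sum over $j$. For $y\ge2$, this gives
\[
\PP\big(T(P)>2+y\big)\le\sum_{j\ge0}e^{-(j+1)y^2/2}\le2e^{-y^2/2}.
\]
Therefore $\EE T(P)\le4+2\int_2^\infty e^{-y^2/2}\dd y\le5$.

Since $P\in\cP$, we have $T(\hat P)\le T(P)+1$. If $\cD_j$ is unrestricted, the triangle inequality gives $\|\hat P-P\|_{\sigma_j}\le L_j(\hat P)+L_j(P)$. Otherwise $b_j\le\epsilon_j$, and Lemma \ref{lem:net} gives the same bound with an additional term $4\epsilon_j$. In both cases $\|\hat P-P\|_{\sigma_j}\le(5+2T(P))\epsilon_j$. Taking the maximum over $j$ and the expectation completes the proof.
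\end{proof}

\section{Proofs of Theorems \ref{thm:levels} and \ref{thm:ipm}}\label{app:upper}

We need two lemmas, which are proved in Appendix \ref{app:lemmasC}. The first is the classical entropy bound of \citet{kolmogorov1959}, with the dependence on the dimension of the range made explicit.

\begin{lemma}\label{lem:entropy}
For $a>0$ and $0<\eta\le1$, the maps $u:[0,1]^d\to\RR^D$ with $\|u\|_{C^a}\le1$ can be covered by $\exp(CD\eta^{-d/a})$ sup-norm balls of radius $\eta$ with piecewise polynomial centers. The constant depends only on $d$ and $a$, and it is bounded when $a$ ranges over a compact subset of $(0,\infty)$.
\end{lemma}

\begin{lemma}\label{lem:complexity}
Suppose Assumption \ref{assum:model} holds.
\begin{enumerate}
\item Every $P\in\cP$ has intrinsic dimension $d$ with a constant $A=A(d,L,K)$.
\item For $\sigma\in(0,1]$ and $b=p_n+q_n(\sigma)$, the class $\cP$ has a $b$-net $\cN$ at level $\sigma$ with $\log(2|\cN|)\le CDnb^2$.
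\end{enumerate}
\end{lemma}

We also record two identities that follow directly from \eqref{eq:vpq}:
\begin{equation}\label{eq:identities}
\sigma q_n(\sigma)=(\sigma^2/n)^{\frac{\beta}{2\beta+d}}\le1,\qquad
\big(\sigma q_n(\sigma)\big)^{-d/\beta}=nq_n(\sigma)^2=(n/\sigma^2)^{\frac{d}{2\beta+d}}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:levels}}

We have $nv_n(\sigma_j)^2=2^{jd}$ and, by \eqref{eq:identities}, $nq_n(\sigma_j)^2\ge2^{2jd/(2\beta+d)}$. Thus
\begin{equation}\label{eq:absorb}
\sqrt{(j+1)/n}\le C\min\{v_n(\sigma_j),q_n(\sigma_j)\}.
\end{equation}
Together with Lemma \ref{lem:complexity}, this gives $\epsilon_j\le C\sqrt D\min\{v_n(\sigma_j),\,p_n+q_n(\sigma_j)\}$.

Let $Y=1+\max_{j\le J}\|\hat P-P\|_{\sigma_j}/\epsilon_j$, so that $\EE Y\le16$ by Theorem \ref{thm:general}. Since $\|\hat P-P\|_\sigma\le2$ always holds,
\begin{equation}\label{eq:dyadic}
\|\hat P-P\|_{\sigma_j}\le C\sqrt D\,Y e_n(\sigma_j)
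\end{equation}
for $j\le J$. For $j>J$ we have $\sigma_j\le n^{-\beta/d}\le n^{-1/d}$. Then $q_n(\sigma_j)\ge1$ and $v_n(\sigma_j)\ge1$, so $e_n(\sigma_j)=1$ and \eqref{eq:dyadic} holds trivially.

For a general $\sigma\in(0,1]$, choose $j$ with $\sigma_j\le\sigma<2\sigma_j$. Then $\|\hat P-P\|_\sigma\le\|\hat P-P\|_{\sigma_j}$ and $e_n(\sigma_j)\le2^{d/2}e_n(\sigma)$. The theorem follows from \eqref{eq:dyadic}.\qed

\subsection{Proof of Theorem \ref{thm:ipm}}

By Lemma \ref{lem:decomp} and Theorem \ref{thm:levels}, it suffices to show that
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\sigma_j^\gamma e_n(\sigma_j)\le C\kappa_n(\gamma)r_n(\gamma).
\end{equation}

If $\gamma>d/2$, the bound $e_n\le v_n$ gives a geometric series with sum at most $Cn^{-1/2}$. If $\gamma=d/2$, each of the $O(\log n)$ levels with $\sigma_j\ge n^{-1/d}$ contributes at most $n^{-1/2}$. The remaining levels contribute at most $Cn^{-1/2}$ in total, since $e_n\le1$.

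Now let $\gamma<d/2$. We use
\begin{equation}\label{eq:split}
e_n\le\min(v_n,p_n)+\min(1,v_n,q_n).
\end{equation}
The first term is absent when $\alpha=\infty$. Otherwise let $h_\alpha=n^{-1/(2\alpha+d)}$, so that $v_n(h_\alpha)=p_n$. Using $v_n$ above $h_\alpha$ and $p_n$ below it gives two geometric series, and
\begin{equation}\label{eq:sumalpha}
\sum_j\sigma_j^\gamma\min\{v_n(\sigma_j),p_n\}\le Ch_\alpha^\gamma p_n=Cn^{-\frac{\alpha+\gamma}{2\alpha+d}}.
\end{equation}

For the second term, let $h=n^{-1/(2\beta-2+d)}$ and $h_0=n^{-\beta/d}$. Then $h_0\le h$, $v_n(h)=q_n(h)=h^{\beta-1}$ and $q_n(h_0)=1$. The levels with $\sigma_j\ge h$ contribute at most $Ch^{\beta-1+\gamma}$, by the bound $v_n$. The levels with $\sigma_j\le h_0$ contribute at most $Ch_0^\gamma$, by the bound $1$. In between we use
\[
\sigma^\gamma q_n(\sigma)=n^{-\frac{\beta}{2\beta+d}}\,\sigma^{\gamma-\frac{d}{2\beta+d}}.
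\]
This is a power of $\sigma$, with value $h_0^\gamma$ at $h_0$ and value $h^{\beta-1+\gamma}$ at $h$. If $\gamma\ne d/(2\beta+d)$, its dyadic sum is at most a constant times the larger of these two values. Hence
\begin{equation}\label{eq:sumbeta}
\sum_j\sigma_j^\gamma\min\{1,v_n(\sigma_j),q_n(\sigma_j)\}\le C\Big(n^{-\frac{\beta\gamma}d}+n^{-\frac{\beta-1+\gamma}{2\beta-2+d}}\Big).
\end{equation}
If $\gamma=d/(2\beta+d)$, the two terms on the right are equal, and \eqref{eq:sumbeta} holds with an extra factor $\log n$.

For $\gamma<d/2$, the function $x\mapsto(x+\gamma)/(2x+d)$ is strictly increasing. So the right-hand sides of \eqref{eq:sumalpha} and \eqref{eq:sumbeta} are at most $Cr_n(\gamma)$. If $\alpha<\beta-1$, the same monotonicity shows that the extra logarithm is absorbed by the right-hand side of \eqref{eq:sumalpha}. This proves \eqref{eq:sum}.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

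Fix an integer $k\ge\max(\beta,d)+1$, with also $k\ge\alpha+1$ in case (C2). Write $|V|_k=\max_{|\nu|\le k}\sup|\partial^\nu V|$. We use a weighted form of Assouad's lemma and a triangular transport map. Both lemmas are proved in Appendix \ref{app:lemmasD}.

\begin{lemma}\label{lem:assouad}
Let $\Lambda$ be a finite set, and let $P_\theta$, $\theta\in\{-1,1\}^\Lambda$, be distributions with $n\,\mathrm{KL}(P_\theta\|P_{\theta'})\le2$ whenever $\theta$ and $\theta'$ differ in one coordinate. Suppose a pseudometric $\rho$ satisfies $\rho(P_\theta,P_{\theta'})\ge\sum_\lambda\omega_\lambda1\{\theta_\lambda\ne\theta_\lambda'\}$ for all $\theta,\theta'$, with weights $\omega_\lambda\ge0$. Then every estimator satisfies $\max_\theta\EE_\theta\rho(\check P,P_\theta)\ge\frac{1}{8e^2}\sum_\lambda\omega_\lambda$.
\end{lemma}

\begin{lemma}\label{lem:transport}
Let $V$ be $k$ times continuously differentiable with compact support in $(0,1)^d$. Suppose $|V|_k\le1/2$ and $\int V\dd x_1=0$ for all $x_2,\ldots,x_d$. Then there is a diffeomorphism $G_V$ of $[0,1]^d$, equal to the identity near the boundary, that pushes the uniform distribution to the density $1+V$ and satisfies $|G_V-\id|_k\le C|V|_k$.
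\end{lemma}

Case (C2) contains case (C1). Case (C3) contains case (C1) with radius $L/C$. Indeed, we can compose a generator with the coordinatewise normal distribution function, whose derivatives of every order are bounded. So it suffices to realize our hypotheses in (C1), apart from those that produce the term $p_n$, which we realize in (C2). We identify $\RR^d$ with $\RR^d\times\{0\}\subset\RR^D$. All test functions will depend only on the first $d$ coordinates.

There are compactly supported orthonormal wavelets on $\RR$ with $k$ continuous derivatives \citep{daubechies1992}. Take a $d$-fold tensor product of one, and apply an integer translation, a dyadic dilation and a scalar factor. We obtain a function $\psi$ with compact support in $(0,1)^d$, with $|\psi|_k=1/2$ and $\int\psi\dd x_1=0$, such that the functions
\[
\psi_{jl}(x)=\psi(2^jx-l),\qquad j\ge0,\quad l\in\{0,\ldots,2^j-1\}^d,
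\]
are pairwise orthogonal. Let $c_\psi=\int\psi^2\in(0,1/4]$ and $B=d/(2c_\psi)$.

\subsection{A single noise level}\label{app:single}

Fix $\sigma\in(0,1]$ and let $\ell=B\sigma$. Choose a dyadic number $r=2^{-j}$ and an amplitude $a$ such that
\begin{equation}\label{eq:ra}
\sigma\le r\le1,\qquad 0<a\le1,\qquad na^2r^d\le1.
\end{equation}
For signs $\theta=(\theta_l)$, let $V_\theta=a\sum_l\theta_l\psi_{jl}$. Let $P_\theta$ be the law of $(\ell/r)Y$, where $Y$ has density $1+V_\theta\ge1/2$ on $[0,1]^d$.

\paragraph{Membership in the model.}
We use the following fact. If all derivatives of $u$ of order $i$ are bounded by $Mr^{-i}$ for $0\le i\le k$, then $\|u\|_{C^x}\le CMr^{-x}$ for $0<x\le k$. It follows by treating the cases $|z-z'|\le r$ and $|z-z'|>r$ separately in the H\"older quotient. Note also that $\ell/r\le B$.

If $a\le r^\alpha$, then $\|1+V_\theta\|_{C^\alpha}\le C$. So $P_\theta$ is of type (C2), with the generator $z\mapsto(\ell/r)z$.

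If $a\sigma\le r^\beta$, define a generator on each cell $r(l+[0,1]^d)$ by
\[
g_\theta(z)=\ell\,\big(l+G_{a\theta_l\psi}(z/r-l)\big).
\]
By Lemma \ref{lem:transport}, the pieces join smoothly and $g_\theta$ pushes the uniform distribution to $P_\theta$. The derivatives of order $i\le k$ of $g_\theta-(\ell/r)\id$ are bounded by $Ca\ell r^{-i}$. Hence $\|g_\theta\|_{C^\beta}\le C+Ca\sigma r^{-\beta}\le C$, and $P_\theta$ is of type (C1). In both cases the constant depends only on $d$, $\alpha$ and $\beta$, and we take $L_0$ larger than it.

\paragraph{Divergence and separation.}
If $\theta$ and $\theta'$ differ in one coordinate, then
\begin{equation}\label{eq:kl}
n\,\mathrm{KL}(P_\theta\|P_{\theta'})\le n\int\frac{(V_\theta-V_{\theta'})^2}{1+V_{\theta'}}\le8c_\psi na^2r^d\le2.
\end{equation}
In general, let $I$ be the set of coordinates on which they differ, and let $F(x)=\sum_{l\in I}\theta_l\psi(x/\ell-l)$. Then
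\[
(P_\theta-P_{\theta'})F=2c_\psi ar^d|I|,\qquad |P_\theta-P_{\theta'}|(\RR^D)\le ar^d|I|.
\]
The function $F$ is bounded by $1/2$, is $\sqrt d/(2\ell)$-Lipschitz, and depends on $d$ coordinates. So $\|F*\varphi_\sigma-F\|_\infty\le d\sigma/(2\ell)=c_\psi$, and
\[
\|P_\theta-P_{\theta'}\|_\sigma\ge(P_\theta-P_{\theta'})(F*\varphi_\sigma)\ge c_\psi ar^d|I|.
\]
If $\gamma\le d/2$, then $m\le k$ and $\|\Delta_y^mF\|_\infty\le C\min\{1,(|y|/\ell)^m\}\le C(|y|/\sigma)^\gamma$. Thus $c\sigma^\gamma F\in\cF_\gamma$, and
\[
\IPM_\gamma(P_\theta,P_{\theta'})\ge c\sigma^\gamma ar^d|I|.
\]
There are $r^{-d}$ coordinates. By Lemma \ref{lem:assouad}, whenever the $P_\theta$ lie in $\cP$, the minimax risk is at least $ca$ in $\|\cdot\|_\sigma$ and at least $c\sigma^\gamma a$ in $\IPM_\gamma$.

\paragraph{Choice of $r$ and $a$.}
First let $r$ be the smallest dyadic number that is at least $\max\{\sigma,(\sigma^2/n)^{1/(2\beta+d)}\}$, and let $a=\min\{1,(nr^d)^{-1/2}\}$. Then \eqref{eq:ra} holds, and $r^{2\beta+d}\ge\sigma^2/n$ gives $a\sigma\le r^\beta$. By \eqref{eq:identities}, $a\ge2^{-d/2}\min\{1,v_n(\sigma),q_n(\sigma)\}$.

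In case (C2), we can also let $r$ be the smallest dyadic number that is at least $\max(\sigma,h_\alpha)$, and let $a=(nr^d)^{-1/2}$. Then $a\le r^\alpha$, condition \eqref{eq:ra} holds, and $a\ge2^{-d/2}\min\{v_n(\sigma),p_n\}$.

By \eqref{eq:split}, one of these choices has $a\ge ce_n(\sigma)$. This proves the first claim of Theorem \ref{thm:lower}. For $\gamma<d/2$, it also bounds the minimax risk in $\IPM_\gamma$ from below by $c\sup_\sigma\sigma^\gamma e_n(\sigma)$. Taking $\sigma=h_0$, $\sigma=h$ and, in case (C2), $\sigma=h_\alpha$ gives the lower bound $cr_n(\gamma)$.

\subsection{Orders $\gamma\ge d/2$}

Let $P_\pm$ have densities $1\pm n^{-1/2}\psi$ on $[0,1]^d$. They are of type (C1) by Lemma \ref{lem:transport}, and \eqref{eq:kl} holds for them. Fix a compactly supported $C^\infty$ function $F$ with $\int F\psi>0$. For every $\gamma>0$, a fixed multiple of $F$ lies in $\cF_\gamma$, so $\IPM_\gamma(P_+,P_-)\ge cn^{-1/2}$. Lemma \ref{lem:assouad} gives the lower bound $cn^{-1/2}$. This settles $\gamma>d/2$, and also $\gamma=d/2$ when $n<16$.

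Let $\gamma=d/2$ and $n\ge16$. Set $J_1=\lfloor\log_2n/(4k+2d)\rfloor$ and
\[
V_\theta=n^{-1/2}\sum_{j=0}^{J_1}2^{jd/2}\sum_l\theta_{jl}\psi_{jl}.
\]
Then $|V_\theta|_k\le n^{-1/2}2^{J_1(k+d/2)}\le n^{-1/4}\le1/2$. By Lemma \ref{lem:transport}, the distribution $P_\theta$ with density $1+V_\theta$ is of type (C1). The bound \eqref{eq:kl} holds for each coordinate $(j,l)$, with $r=2^{-j}$ and $a=n^{-1/2}2^{jd/2}$.

Suppose $\theta$ and $\theta'$ differ on the set $I$, and let $F=\sum_{(j,l)\in I}2^{-j\gamma}\theta_{jl}\psi_{jl}$. Then $\|F\|_\infty\le C$. Since $0<\gamma<m\le k$,
\[
\|\Delta_y^mF\|_\infty\le C\sum_{j\ge0}2^{-j\gamma}\min\{1,(2^j|y|)^m\}\le C|y|^\gamma.
\]
So $cF\in\cF_\gamma$. By orthogonality, $(P_\theta-P_{\theta'})F=2c_\psi n^{-1/2}\sum_{(j,l)\in I}2^{-jd}$. Lemma \ref{lem:assouad} applies with $\omega_{jl}=cn^{-1/2}2^{-jd}$. These weights sum to $cn^{-1/2}(J_1+1)\ge cn^{-1/2}\log n$, which completes the proof.\qed

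\section{Proof of Theorem \ref{thm:adapt}}\label{app:adapt}

\paragraph{Construction.}
Let $J=\lceil\bar\beta\log_2n\rceil$, $\bar k=\lceil\bar d\log n\rceil$, and $a_k=k/\log n$ for $1\le k\le\bar k$. Let $\cQ_k$ be the union of the classes of type (C1) over all parameters $d'\le\bar d$ and $\beta'\in[1,\bar\beta]$ with $d'/\beta'\le a_k$. These classes increase with $k$, and we discard the empty ones.

For each $d'$, the generators that occur in $\cQ_k$ lie in one H\"older ball of smoothness $\max(1,d'/a_k)\le\bar\beta$ and radius $CL$. By Lemma \ref{lem:entropy}, their total metric entropy at accuracy $\eta\le1$ is at most $CD\eta^{-a_k}$. Let $b_{jk}=(n\sigma_j^{a_k})^{-1/(2+a_k)}$ and take $\eta=\sigma_jb_{jk}\le1$, so that $\eta^{-a_k}=nb_{jk}^2$. By \eqref{eq:shift}, the class $\cQ_k$ has a $b_{jk}$-net $\cN_{jk}$ at level $\sigma_j$ with $\log(2|\cN_{jk}|)\le CDnb_{jk}^2$. Write $\cD_{jk}=\cD(\cN_{jk},\sigma_j)$.

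Let $P_n'$ and $P_n''$ be the empirical measures of the two halves of the sample, and set
\[
W_j=\|P_n'-P_n''\|_{\sigma_j},\qquad x_j=\sqrt{\frac{8(t+j)}n},\qquad \tau_{jk}=\sqrt{\frac{2\log(2\bar k|\cD_{jk}|)}{n}}+x_j.
\]
We say that $Q$ is \emph{accepted} if, for all $j\le J$ and all $k$,
\[
\|P_n-Q\|_{\sigma_j}<W_j+2x_j\qquad\text{and}\qquad\max_{u\in\cD_{jk}}|(P_n-Q)(u*\varphi_{\sigma_j})|<\tau_{jk}.
\]
Let $\tilde P$ be an accepted member of the first class $\cQ_k$ that has one, and let $\tilde P=P_n$ if there is none. Acceptance is an open condition, so the choice can be made measurably as in Remark \ref{rem:measurable}.

\paragraph{The true distribution is accepted.}
By the triangle inequality, Jensen's inequality and Lemmas \ref{lem:full} and \ref{lem:complexity},
\[
\EE\|P_n-P\|_{\sigma_j}\le\EE\|P_n'-P\|_{\sigma_j}\le\EE W_j\le2\EE\|P_n'-P\|_{\sigma_j}\le Cv_n(\sigma_j).
\]
Fix $j$. By \eqref{eq:mcdiarmid} with $B=2$, we have $\|P_n-P\|_{\sigma_j}<\EE W_j+x_j$ except with probability $e^{-t-j}$. With $B=4$, we have $|W_j-\EE W_j|<x_j$ except with probability $2e^{-t-j}$. With $B=2$ and a union bound over $k$ and $\cD_{jk}$, the distribution $P$ meets the second acceptance condition for all $k$ except with probability $e^{-t-j}$. All of these statements hold for all $j$ with probability at least $1-4e^{-t}\sum_{j\ge0}e^{-j}\ge1-7e^{-t}$. On this event $P$ is accepted.

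\paragraph{Error bound.}
We work on that event. Let $k=\lceil(d/\beta)\log n\rceil$. Then $P\in\cQ_k$, and since the classes increase, also $\tilde P\in\cQ_k$. Both distributions are accepted. The triangle inequality and Lemma \ref{lem:net} give, for $j\le J$,
\[
\|\tilde P-P\|_{\sigma_j}\le\min\{Cv_n(\sigma_j)+6x_j,\ 4b_{jk}+2\tau_{jk}\}.
\]
The logarithm of $(n\sigma_j^a)^{-1/(2+a)}$ has derivative $\log(n/\sigma_j^2)/(2+a)^2\in[0,C\log n]$ with respect to $a$. Since $0\le a_k-d/\beta\le1/\log n$, it follows that $b_{jk}\le Cq_n(\sigma_j)$. By \eqref{eq:identities}, $\log\bar k\le Cnq_n(\sigma_j)^2$. Hence $\tau_{jk}\le C\sqrt Dq_n(\sigma_j)+x_j$. Using \eqref{eq:absorb} to bound $x_j$, and the trivial bound $2$, we obtain
\[
\|\tilde P-P\|_{\sigma_j}\le C\sqrt D\,e_n(\sigma_j)+C\sqrt{t/n}.
\]
For $j>J$ this holds because $e_n(\sigma_j)=1$. It extends to all $\sigma\in(0,1]$ as in the proof of Theorem \ref{thm:levels}. Lemma \ref{lem:decomp} and \eqref{eq:sum} then give the bound on $\IPM_\gamma$ for every $\gamma$.\qed

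\section{Proof of Lemmas in Appendix \ref{app:decomp}}\label{app:lemmasA}

\subsection{Proof of Lemma \ref{lem:decomp}}

Let $\mu=P-Q$ and $f\in\cF_\gamma$. For bounded $u$, define
\[
S_ju=\sum_{i=1}^m(-1)^{i-1}\binom mi\,u*\varphi_{i\sigma_j}.
\]
Since $\|\mu\|_{i\sigma_j}\le\|\mu\|_{\sigma_j}$, we have $|\mu(S_ju)|\le2^m\|u\|_\infty\|\mu\|_{\sigma_j}$. Moreover, $f-S_jf=(-1)^m\EE\Delta^m_{\sigma_j\xi}f$. Therefore
\[
\|f-S_jf\|_\infty\le M_\gamma\sigma_j^\gamma,\qquad\text{where } M_\gamma=\EE|\xi|^\gamma\le C_\gamma D^{\gamma/2}.
\]
In particular, $f=S_0f+\sum_{j\ge1}(S_j-S_{j-1})f$, with uniform convergence. The operators $S_j$ commute, so
\[
(S_j-S_{j-1})f=S_j(f-S_{j-1}f)-S_{j-1}(f-S_jf).
\]
Integrating against $\mu$ gives
\[
|\mu f|\le2^m\|\mu\|_{\sigma_0}+2^mM_\gamma\sum_{j\ge1}\Big(\sigma_{j-1}^\gamma\|\mu\|_{\sigma_j}+\sigma_j^\gamma\|\mu\|_{\sigma_{j-1}}\Big).
\]
The lemma follows because $\sigma_{j-1}=2\sigma_j$.\qed

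\subsection{Proof of Lemma \ref{lem:full}}

Take the mixture in \eqref{eq:dimension}, and fix a point $x_\lambda$ in the support of each $P_\lambda$. Generate $X_i$ by first drawing a label $\lambda_i$ from $\pi$ and then sampling from $P_{\lambda_i}$. Then $(P_n-P)*\varphi_\sigma=\sum_\lambda H_\lambda$, where
\[
H_\lambda(y)=\frac1n\sum_{i=1}^n1\{\lambda_i=\lambda\}\varphi_\sigma(y-X_i)-\pi_\lambda(P_\lambda*\varphi_\sigma)(y).
\]
This is a centered average, so $\EE H_\lambda(y)^2\le n^{-1}\pi_\lambda\int\varphi_\sigma(y-x)^2\dd P_\lambda(x)$. For $x$ in the support of $P_\lambda$, completing the square gives
\[
\int\frac{\varphi_\sigma(y-x)^2}{\varphi_\sigma(y-x_\lambda)}\dd y=\exp\big(|x-x_\lambda|^2/\sigma^2\big)\le e.
\]
By the Cauchy--Schwarz inequality,
\[
\EE\|H_\lambda\|_{L_1}\le\Big(\int\frac{\EE H_\lambda(y)^2}{\varphi_\sigma(y-x_\lambda)}\dd y\Big)^{1/2}\le\sqrt{e\pi_\lambda/n}.
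\]
Summing over $\lambda$ and applying \eqref{eq:dimension} proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:net}}

Choose $R,R'\in\cN$ within distance $b$ of $P$ and $Q$ respectively, and let $u=\operatorname{sign}((R-R')*\varphi_\sigma)$. Then
\[
\|P-Q\|_\sigma\le2b+\|R-R'\|_\sigma=2b+(R-R')(u*\varphi_\sigma)\le4b+(P-Q)(u*\varphi_\sigma),
\]
as claimed.\qed

\section{Proof of Lemmas in Appendix \ref{app:upper}}\label{app:lemmasC}

\subsection{Proof of Lemma \ref{lem:entropy}}

On each dyadic cube of side $2^{-i}$, let $u_i$ be the Taylor polynomial of $u$ of degree $\lceil a\rceil-1$ at the center. Set $u_{-1}=0$. Taylor's theorem gives $\sup|u-u_i|\le C_12^{-ia}$, where we may take $C_1\ge1$. Let $i_*$ be the least integer with $C_12^{-i_*a}\le\eta/2$, so that $2^{i_*d}\le C\eta^{-d/a}$.

For $0\le i\le i_*$, the increment $u_i-u_{i-1}$ lies in a fixed linear space of dimension at most $CD2^{id}$, and its sup norm is at most $C\eta2^{(i_*-i)a}$. A ball of radius $R$ in an $N$-dimensional normed space can be covered by $(1+2R/\varepsilon)^N$ balls of radius $\varepsilon$. We cover the $i$th increment with $\varepsilon=\eta2^{-(i_*-i)-2}$. These radii sum to at most $\eta/2$, so the sums of the centers form an $\eta$-cover. Its log-cardinality is at most
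\[
\sum_{i=0}^{i_*}CD2^{id}(1+i_*-i)\le CD2^{i_*d}\le CD\eta^{-d/a}.
\]
Every constant in this argument is bounded when $a$ stays in a compact subset of $(0,\infty)$.\qed

\subsection{Proof of Lemma \ref{lem:complexity}}

\emph{Part 1.} A map with $C^\beta$ norm at most $L$ on a unit cube is $\sqrt dL$-Lipschitz, because $\beta\ge1$. Split the cube into $\lceil dL/\sigma\rceil^d\le(2dL/\sigma)^d$ equal subcubes. The image of each subcube has diameter at most $\sigma$. In cases (C1) and (C2), this writes $P$ as a mixture of at most $K(2dL/\sigma)^d$ components. The Cauchy--Schwarz inequality gives \eqref{eq:dimension} with $A^2=K(2dL)^d$.

In case (C3), let $m_z$ be the Gaussian mass of $z+[0,1]^d$ and let $L_z=Le^{|z|}$. The same argument on each unit cube gives \eqref{eq:dimension} with $A=\sum_z\sqrt{m_z}\,(2dL_z)^{d/2}<\infty$.

\emph{Part 2.} Changing first the generators and then the densities, and using \eqref{eq:shift}, we have
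\begin{equation}\label{eq:perturb}
\Big\|P-\sum_i(g_i')_\#(w_i'\dd z)\Big\|_\sigma\le\frac1\sigma\sum_i\int|g_i-g_i'|\,w_i\dd z+\sum_i\int|w_i-w_i'|\dd z.
\end{equation}
In cases (C1) and (C2), cover each $g_i$ at accuracy $\sigma q_n(\sigma)$. In case (C2), also cover each $w_i$ at accuracy $p_n/K$. By \eqref{eq:perturb}, this gives a $b$-net. By Lemma \ref{lem:entropy}, \eqref{eq:identities} and, in case (C2), the identity $p_n^{-d/\alpha}=np_n^2$, its log-cardinality is at most
\[
CDnq_n(\sigma)^2+Cnp_n^2\le CDnb^2.
\]
The additional term $\log2$ is absorbed because $nb^2\ge1$.

In case (C3), let $S=\sum_zL_z\sqrt{m_z}<\infty$ and $\eta=\sigma q_n(\sigma)/S$. On the cube $z+[0,1]^d$, cover $g_1/L_z$ at accuracy $\eta/\sqrt{m_z}$. For all but finitely many $z$ this accuracy exceeds $1$, and we then use the zero function alone. The resulting approximation satisfies $\int|g_1-g_1'|w_1\le\eta S=\sigma q_n(\sigma)$. By Lemma \ref{lem:entropy}, the log-cardinality of the cover is at most
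\[
CD\eta^{-d/\beta}\sum_zm_z^{d/(2\beta)}\le CDnq_n(\sigma)^2.
\]
The claim again follows from \eqref{eq:perturb}.\qed

\section{Proof of Lemmas in Appendix \ref{app:lower}}\label{app:lemmasD}

\subsection{Proof of Lemma \ref{lem:assouad}}

Let $\hat\theta$ minimize $\rho(\check P,P_\theta)$ over $\theta$. The triangle inequality gives
\[
\rho(\check P,P_\theta)\ge\tfrac12\rho(P_{\hat\theta},P_\theta)\ge\tfrac12\sum_\lambda\omega_\lambda1\{\hat\theta_\lambda\ne\theta_\lambda\}.
\]
For two distributions with Kullback--Leibler divergence at most $2$, the two error probabilities of any test sum to at least $e^{-2}/2$ \citep[Lemma 2.6]{tsybakov2009}. Draw $\theta$ uniformly and condition on all its coordinates except $\lambda$. This shows that $\PP(\hat\theta_\lambda\ne\theta_\lambda)\ge e^{-2}/4$. The maximum risk is at least the average risk, which proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:transport}}

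Define
\[
H(x)=\Big(x_1+\int_0^{x_1}V(y,x_2,\ldots,x_d)\dd y,\ x_2,\ldots,x_d\Big).
\]
The assumptions on $V$ imply that $H$ is the identity near the boundary of the cube and that $|H-\id|_k\le|V|_k$. The first component of $H$ is increasing in $x_1$, with derivative $1+V\ge1/2$. So $H$ is a diffeomorphism of the cube with Jacobian determinant $1+V$. Its inverse $G_V=H^{-1}$ therefore pushes the uniform distribution to the density $1+V$.

The Jacobian matrix of $H$ has bounded entries and determinant at least $1/2$. By the inverse function theorem, $|G_V|_k$ is bounded by a constant that depends only on $d$ and $k$. Finally, $G_V-\id=-(H-\id)\circ G_V$, and the chain rule gives $|G_V-\id|_k\le C|V|_k$.\qed

\begin{thebibliography}{99}

\bibitem[Arjovsky and Bottou(2017)]{arjovsky2017}
Arjovsky, M. and Bottou, L. (2017). Towards principled methods for training generative adversarial networks. In \emph{International Conference on Learning Representations}.

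\bibitem[Bartlett et~al.(2002)]{bartlett2002}
Bartlett, P.~L., Boucheron, S., and Lugosi, G. (2002). Model selection and error estimation. \emph{Machine Learning}, 48.

\bibitem[Chae(2022)]{chae2022}
Chae, M. (2022). Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.

\bibitem[Chae et~al.(2023)]{chae2023}
Chae, M., Kim, D., Kim, Y., and Lin, L. (2023). A likelihood approach to nonparametric estimation of a singular distribution using deep generative models. \emph{Journal of Machine Learning Research}, 24.

\bibitem[Chakraborty et~al.(2026)]{chakraborty2026}
Chakraborty, S., Berthet, Q., and Bartlett, P.~L. (2026). Generalization bounds for flow-matching generative models for intrinsically low-dimensional data. arXiv:2610.02663.\bibitem[Daubechies(1992)]{daubechies1992}
Daubechies, I. (1992). \emph{Ten Lectures on Wavelets}. SIAM.

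\bibitem[Devroye and Lugosi(2001)]{devroye2001}
Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

\bibitem[Divol(2022)]{divol2022}
Divol, V. (2022). Measure estimation on manifolds: an optimal transport approach. \emph{Probability Theory and Related Fields}, 183.

\bibitem[Eberts and Steinwart(2013)]{eberts2013}
Eberts, M. and Steinwart, I. (2013). Optimal regression rates for SVMs using Gaussian kernels. \emph{Electronic Journal of Statistics}, 7.

\bibitem[Fu et~al.(2026)]{fu2026}
Fu, G., Suzuki, T., Lee, W.~S., and Nitanda, A. (2026). Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.

\bibitem[Goldfeld et~al.(2020)]{goldfeld2020}
Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. \emph{IEEE Transactions on Information Theory}, 66.

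\bibitem[Hamm and Steinwart(2021)]{hamm2021}
Hamm, T. and Steinwart, I. (2021). Adaptive learning rates for support vector machines working on data with low intrinsic dimension. \emph{The Annals of Statistics}, 49.

\bibitem[Kolmogorov and Tikhomirov(1959)]{kolmogorov1959}
Kolmogorov, A.~N. and Tikhomirov, V.~M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14.

\bibitem[Liang(2021)]{liang2021}
Liang, T. (2021). How well generative adversarial networks learn distributions. \emph{Journal of Machine Learning Research}, 22.

\bibitem[Martinez et~al.(2026)]{martinez2026}
Martinez, R., Tang, R., and Lin, L. (2026). A deep generative approach to stratified learning. arXiv:2604.10650.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}. Cambridge University Press.

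\bibitem[Niles-Weed and Berthet(2022)]{nilesweed2022}
Niles-Weed, J. and Berthet, Q. (2022). Minimax estimation of smooth densities in Wasserstein distance. \emph{The Annals of Statistics}, 50.

\bibitem[Oko et~al.(2023)]{oko2023}
Oko, K., Akiyama, S., and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. In \emph{International Conference on Machine Learning}.

\bibitem[Schreuder et~al.(2021)]{schreuder2021}
Schreuder, N., Brunel, V.-E., and Dalalyan, A. (2021). Statistical guarantees for generative models without domination. In \emph{Algorithmic Learning Theory}. arXiv:2010.09237.

\bibitem[Singh et~al.(2018)]{singh2018}
Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M., and P\'oczos, B. (2018). Nonparametric density estimation under adversarial losses. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[S{\o}nderby et~al.(2017)]{sonderby2017}
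S{\o}nderby, C.~K., Caballero, J., Theis, L., Shi, W., and Husz\'ar, F. (2017). Amortised MAP inference for image super-resolution. In \emph{International Conference on Learning Representations}.

\bibitem[St\'ephanovitch(2024)]{stephanovitch2024b}
St\'ephanovitch, A. (2024). Integral probability metrics on submanifolds: interpolation inequalities and optimal inference. arXiv preprint.

\bibitem[St\'ephanovitch et~al.(2024)]{stephanovitch2024}
St\'ephanovitch, A., Aamari, E., and Levrard, C. (2024). Wasserstein generative adversarial networks are minimax optimal distribution estimators. \emph{The Annals of Statistics}, 52. arXiv:2311.18613.

\bibitem[Tang and Yang(2023)]{tang2023}
Tang, R. and Yang, Y. (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{The Annals of Statistics}, 51.

\bibitem[Tang and Yang(2024)]{tang2024}
Tang, R. and Yang, Y. (2024). Adaptivity of diffusion models to manifold structures. In \emph{International Conference on Artificial Intelligence and Statistics}.

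\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Uppal et~al.(2019)]{uppal2019}
Uppal, A., Singh, S., and P\'oczos, B. (2019). Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. In \emph{Advances in Neural Information Processing Systems}.

\bibitem[Wang et~al.(2023)]{wang2023}
Wang, Z., Zheng, H., He, P., Chen, W., and Zhou, M. (2023). Diffusion-GAN: training GANs with diffusion. In \emph{International Conference on Learning Representations}.

\bibitem[Yatracos(1985)]{yatracos1985}
Yatracos, Y.~G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{The Annals of Statistics}, 13.

\end{thebibliography}

\end{document}
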